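# Short proofs of the posterior bounds for gamma and horseshoe isotonic probability vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives short, elementary proofs of the two theorems of Boonstra, Owen and Kang on Bayesian isotonic regression with a binary outcome. The theorems locate the posterior of the unnormalized increments of the regression curve under a gamma prior and under a horseshoe prior. We use the fact that the likelihood ignores the sum of these increments. The gamma theorem then takes a few lines and holds uniformly in the data. The horseshoe theorem follows from bounding posterior probabilities by multiples of prior probabilities. Its fixed-sample part holds as stated. Its large-sample part, which was stated for an arbitrary true curve, is false in that generality. Among true curves with values in $(0,1)$, we prove that it holds if and only if the curve is strictly increasing.

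**keywords:** Dirichlet; horseshoe; identifiability; monotone; posterior concentration

## 1 Introduction

In isotonic regression for a binary outcome, the probability of the outcome is required only to be non-decreasing in the predictor. When the predictor has finitely many ordered categories, the increments of the curve form a point of the simplex. A prior can then be built by drawing positive weights and dividing by their sum. Gamma weights give the Dirichlet prior of Ramsey (1972) and Gelfand & Kuo (1991). Boonstra, Owen & Kang (2020), hereafter BOK, proposed weights from a regularized half-horseshoe distribution (Carvalho et al., 2010; Piironen & Vehtari, 2017). Okano et al. (2022) study half-horseshoe increments for Gaussian outcomes.

BOK compare the two priors through two theorems, whose numbering we retain. Theorem 1 says that gamma weights are, a posteriori, exponentially small as the shape parameter tends to zero. Theorem 2 says that horseshoe weights stay between two powers of the scale parameter. The only earlier proofs we know are theirs. These fix all weights but one, enclose the likelihood between two explicit products, and pass to the limit in ratios of integrals. They also use a limit law for gamma variables (Liu et al., 2013).

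We instead separate the weights into their sum and their proportions. Several of our tools are known. The independence of a gamma sum from its proportions is classical (see Lukacs, 1955). So is the principle that data do not revise the conditional prior of an unidentified parameter (see Poirier, 1998). Our lower bound on the marginal likelihood is the shrunken-simplex argument that Blum & Kalai (1999) gave for the universal portfolios of Cover (1991). We obtain consistency from the square root of a likelihood ratio, as do Walker & Hjort (2001). The closest precedent for our density bounds is Proposition S4 of Ohnishi & Li (2026). They bound the density of a horseshoe vector projected on a hemisphere from above by a multiple of the reciprocal product of its coordinates, and from below by confining the local scales to $[1,2]$. Our bounds are uniform in the scale parameter, and the upper one also tracks one unnormalized weight. This is what transfers tail bounds from the prior to the posterior.

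We have three aims: (i) to prove Theorems 1a, 1b and 2a in full, uniformly in the data; (ii) to show that **Theorem 2b is false as stated by BOK**, because it fails for curves with a flat step; and (iii) to prove Theorem 2b, with its original rates, for all strictly increasing curves with values in $(0,1)$. The proofs assume no result from the papers cited above.

Section 2 gives the model and the theorems, Section 3 the counterexample, and Section 4 a discussion. The proofs are in the Appendix.

## 2 Methods

Throughout, the number of categories $K\ge1$ is fixed. We write $I(\cdot)$ for an indicator and $\|\cdot\|$ for the maximum norm. Unconditional $\Pr$ and $E$ refer to the prior. Let
$$\Delta=\Big\{\boldsymbol w\in[0,1]^{K+1}:\sum_l w_l=1\Big\},$$
with the measure $d\boldsymbol w=dw_1\cdots dw_K$, of total mass $1/K!$.

Given positive weights $\alpha_1,\dots,\alpha_{K+1}$, put
$$T=\sum_{l=1}^{K+1}\alpha_l,\qquad \boldsymbol W=\boldsymbol\alpha/T,\qquad \xi_k=W_1+\dots+W_k .$$
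If $\boldsymbol\alpha$ has density $p$, then $(T,\boldsymbol W)$ has density
$$t^Kp(t\boldsymbol w),\qquad t>0,\ \boldsymbol w\in\Delta. \tag{1}$$

The data are $n$ pairs $(X_i,Y_i)\in\{1,\dots,K\}\times\{0,1\}$. Given the predictors and the weights, the $Y_i$ are independent Bernoulli$(\xi_{X_i})$ variables. The likelihood is therefore $L(\boldsymbol W)$, where
$$L(\boldsymbol w)=\prod_{i=1}^n\Big(\sum_{l\le X_i}w_l\Big)^{Y_i}\Big(\sum_{l>X_i}w_l\Big)^{1-Y_i},$$
and an event $B$ has posterior probability
$$\Pr(B\mid Y,X)=\frac{E\{I(B)L(\boldsymbol W)\}}{E\{L(\boldsymbol W)\}}. \tag{2}$$

As in BOK, the true parameter is $\theta_0=\{\eta_{0k},\xi_{0k}\}_{k=1}^K$. Under $P_{\theta_0}$ the pairs are independent and identically distributed. Category $k$ has probability $\eta_{0k}>0$, and $\xi_{0k}$ is the conditional probability of $Y_i=1$ in that category, with $\xi_{01}\le\dots\le\xi_{0K}$. We write $E_0$ for expectation under $P_{\theta_0}$, and $\eta=\min_k\eta_{0k}$. The true increments form the point $\boldsymbol w_0\in\Delta$ with $w_{01}+\dots+w_{0k}=\xi_{0k}$. Convergence that is uniform over datasets implies convergence in $P_{\theta_0}$ probability for every $\theta_0$.

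### 2.1 Gamma isotonic probability vectors

**Definition 1.** *Under the gamma isotonic probability vector (GAIPV) prior with shape $s>0$, the weights are independent $\mathrm{Gamma}(s,1)$ variables.*

**Theorem 1.** *Under the GAIPV prior, for every dataset, every $j\le K+1$ and every $\kappa\in(0,1)$,*
$$\Pr\{\alpha_j>\exp(-s^{-\kappa})\mid Y,X\}\le2(K+1)(s+s^{1-\kappa}). \tag{3}$$
*Hence the following hold uniformly over datasets.*

a. *For any $n\ge1$, $\Pr\{\alpha_j\le\exp(-s^{-\kappa})\mid Y,X\}\to1$ as $s\to0$.*

b. *For any $M>0$ and $s=(Mn)^{-1/\kappa}$, $\Pr\{\alpha_j\le\exp(-Mn)\mid Y,X\}\to1$ as $n\to\infty$.*

The reason is that $\alpha_j\le T$ and the posterior of $T$ equals its prior.

### 2.2 Horseshoe isotonic probability vectors

Let $\varphi(z)=\sqrt{2/\pi}\,e^{-z^2/2}$, $z>0$, be the standard half-normal density.

**Definition 2.** *Under the horseshoe isotonic probability vector (HSIPV) prior with scale $c>0$,*
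$$\alpha_l=\sigma_lZ_l,\qquad \sigma_l=\frac{c\tau\lambda_l}{\sqrt{1+c^2\tau^2\lambda_l^2}},\qquad l=1,\dots,K+1,$$
*where $\tau$ and the $\lambda_l$ are standard half-Cauchy, the $Z_l$ have density $\varphi$, and all are independent.*

We need three facts about this prior.

**Proposition 1.** *Under the HSIPV prior with $0<c\le1$, the following hold for every $j\le K+1$.*

a. *For $\gamma\in(0,1)$ there is a constant $C_\gamma$, depending only on $\gamma$, such that for $0<a_1<a_2$,*
$$\Pr\{\alpha_j\notin(a_1,a_2]\}\le C_\gamma\{(a_1/c)^\gamma+(c/a_2)^\gamma\}.$$

b. *The density of $\boldsymbol W$ is at least a constant $b>0$ that depends only on $K$.*

c. *For measurable $A\subset(0,\infty)$ and $f\ge0$,*
$$E\{I(\alpha_j\in A)f(\boldsymbol W)\}\le\Pr(\alpha_j\in A)\int_\Delta\frac{f(\boldsymbol w)}{w_1\cdots w_{K+1}}\,d\boldsymbol w .$$

Part b alone has two consequences for the posterior.

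**Proposition 2.** *Suppose the prior density of $\boldsymbol W$ is at least $b>0$, and let $C=eK!/b$.*

a. *For every dataset and every event $B$, $\Pr(B\mid Y,X)\le C(n+1)^K\Pr(B)$.*

b. *For every $\theta_0$ and $\delta>0$, $E_0\Pr(\|\boldsymbol W-\boldsymbol w_0\|>\delta\mid Y,X)\le C(n+1)^Ke^{-n\eta\delta^2/8}$.*

**Theorem 2.** *Under the HSIPV prior, the following hold for every $j\le K+1$ and all $\kappa,\upsilon\in(0,1)$.*

a. *For any $n\ge1$, $\Pr(c^{1/\kappa}<\alpha_j\le c^{\upsilon}\mid Y,X)\to1$ as $c\to0$, uniformly over datasets.*

b. *Let $M>0$ and $c=(Mn)^{-1/\upsilon}$. If*
$$0<\xi_{01}<\dots<\xi_{0K}<1, \tag{4}$$
*then, as $n\to\infty$,*
$$\Pr(Mn^{-1/(\kappa\upsilon)}<\alpha_j\le Mn^{-1}\mid Y,X)\to1 \tag{5}$$
*in $P_{\theta_0}$ probability. If $\min(1/\kappa-1,\,1-\upsilon)>K\upsilon$, then (4) is not needed and (5) holds uniformly over datasets.*

Condition (4) is the only hypothesis added to BOK's statement. Section 3 shows that it cannot be dropped.

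### 2.3 Comparing the two priors

Under both priors the posterior size of a weight is inherited from the prior. For the GAIPV prior this is exact for the sum $T$. For the HSIPV prior it holds up to a constant factor, as long as $\boldsymbol W$ stays away from the boundary of $\Delta$.

**Remark 1.** BOK also compare the marginal prior densities of a weight, $g$ for the gamma and $h$ for the horseshoe. The theorems do not use this comparison, but it too has a short proof. Fix $c>0$ and $0<s<\gamma<1$, and put $z=x/\sigma_j$. We may differentiate $h(x)=E\{\sigma_j^{-1}\varphi(x/\sigma_j)\}$ under the expectation because $z^3\varphi(z)$ is bounded. Since $z^{1-\gamma}(1+z^2)\varphi(z)$ is also bounded,
$$h(x)+x|h'(x)|=x^{-1}E\{z(1+z^2)\varphi(z)\}\le \text{const}\cdot x^{\gamma-1}E(\sigma_j^{-\gamma}).$$
The last moment is finite because $\sigma_j^{-1}\le1+(c\tau\lambda_j)^{-1}$. Both $g(x)$ and $x|g'(x)|$ have exact order $x^{s-1}$ near zero. Hence $h/g\to0$ and $h'/g'\to0$ as $x\downarrow0$.

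## 3 Counterexample: curves with a flat step

Statement (5) limits how small one weight can be relative to another. When a true increment is zero, the data force a smaller ratio.

**Proposition 3.** *Suppose $w_{0j}=0<w_{0l}$ for some $j,l\le K+1$, and let $\kappa,\upsilon\in(0,1)$ satisfy $\kappa\upsilon>2/3$. Under the HSIPV prior with $c=(Mn)^{-1/\upsilon}$, the posterior probability that $\alpha_j$ and $\alpha_l$ both lie in $(Mn^{-1/(\kappa\upsilon)},Mn^{-1}]$ tends to $0$ in $P_{\theta_0}$ probability. In particular, (5) fails for at least one of the two indices.*

For example, take $K=2$, equally likely categories, $\xi_{01}=\xi_{02}=1/2$ and $\kappa=\upsilon=0.9$. Then (5) cannot hold for both $j=1$ and $j=2$, which contradicts BOK's Theorem 2b.

Thus (4) is necessary and sufficient for (5) to hold for all $K+1$ weights and all $\kappa,\upsilon$. BOK consider only $j\le K$. For that range, Theorem 2 and Proposition 3 decide their claim for every true curve outside two degenerate families: the zero curve, and curves with $0<\xi_{01}<\dots<\xi_{0K}=1$. For these two we assert (5) only for the exponents in the last sentence of Theorem 2b. In particular, if all $\xi_{0k}$ lie in $(0,1)$, their claim is true exactly when the curve is strictly increasing.

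## 4 Discussion

In the coordinates $(T,\boldsymbol W)$, the gamma theorem is a single tail bound. The horseshoe theorem needs no asymptotic approximation of the likelihood, because the same integral $\int_\Delta L$ appears in the numerator and the denominator of (8) below and cancels.

These coordinates also show why BOK's argument does not detect condition (4). It proves that the upper and lower bounds on the likelihood have ratio tending to one for each fixed value of the other weights, and then integrates over those weights. But their prior also shrinks with $c$, so the pointwise limit does not control the integral. The correction concerns only the unnormalized weights. By Proposition 2b, the HSIPV posterior for the curve itself is consistent at every $\theta_0$, along any sequence of scales in $(0,1]$.

## Appendix

### A.1 Proof of Theorem 1

Let $a=(K+1)s$. By (1), the density of $(T,\boldsymbol W)$ is proportional to $t^{a-1}e^{-t}\prod_lw_l^{s-1}$. So $T$ is $\mathrm{Gamma}(a,1)$ and independent of $\boldsymbol W$, and by (2) its posterior equals its prior. For $\delta>0$ we have $I(\alpha_j>\delta)\le I(T>\delta)\le2(1-e^{-T/\delta})$. Therefore
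$$\Pr(\alpha_j>\delta\mid Y,X)\le2\{1-(1+1/\delta)^{-a}\}\le2a\log(1+1/\delta).$$
For $\delta=\exp(-s^{-\kappa})$ the logarithm is at most $1+s^{-\kappa}$, which gives (3) and part a. In part b, $s\to0$ and $s^{-\kappa}=Mn$. ∎

### A.2 Proof of Proposition 1

*Part a.* Since $c\le1$,
$$\frac{\alpha_j}{c}\le\tau\lambda_jZ_j,\qquad \frac{c}{\alpha_j}\le\frac{1+(\tau\lambda_j)^{-1}}{Z_j}.$$
The independent variables $\tau,\lambda_j,Z_j$ have finite moments of orders $\gamma$ and $-\gamma$. So both right-hand sides have finite $\gamma$th moments, free of $c$, and Markov's inequality gives the claim.

*Part b.* The density of $\boldsymbol\alpha$ is
$$p(\boldsymbol x)=E\prod_{l=1}^{K+1}\sigma_l^{-1}\varphi(x_l/\sigma_l). \tag{6}$$
On the event that $\tau$ and all $\lambda_l$ lie in $[1,2]$, every $\sigma_l$ lies in $[c/2,4c]$. If $\boldsymbol x\in(0,c]^{K+1}$, each factor in (6) is then at least $\varphi(2)/(4c)$. Hence $p\ge b_0c^{-(K+1)}$ on this cube, with $b_0>0$ depending only on $K$. Integrating (1) over $0<t\le c$ gives the claim with $b=b_0/(K+1)$.

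*Part c.* Since $z\varphi(z)\le1$, the $l$th factor in (6) is at most $1/x_l$. Using this for every $l\ne j$ gives $p(\boldsymbol x)\le h(x_j)/\prod_{l\ne j}x_l$, where $h$ is the density of $\alpha_j$. Thus
$$t^Kp(t\boldsymbol w)\le\frac{w_j\,h(tw_j)}{w_1\cdots w_{K+1}}.$$
The numerator integrates to $\Pr(\alpha_j\in A)$ over $\{t:tw_j\in A\}$. Now multiply by $f(\boldsymbol w)$ and integrate over $\Delta$. ∎

### A.3 Proof of Proposition 2

*Part a.* Let $\hat{\boldsymbol w}$ maximize $L$ on $\Delta$. The set $\{(n\hat{\boldsymbol w}+\boldsymbol u)/(n+1):\boldsymbol u\in\Delta\}$ lies in $\Delta$ and has volume $(n+1)^{-K}/K!$. Because $L$ is a product of $n$ linear functions that are non-negative on $\Delta$, on this set
$$L\ge\{n/(n+1)\}^nL(\hat{\boldsymbol w})\ge L(\hat{\boldsymbol w})/e.$$
So $E\{L(\boldsymbol W)\}\ge L(\hat{\boldsymbol w})/\{C(n+1)^K\}$, and (2) gives
$$\Pr(B\mid Y,X)\le C(n+1)^K\,E\Big\{I(B)\frac{L(\boldsymbol W)}{L(\hat{\boldsymbol w})}\Big\}. \tag{7}$$
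The likelihood ratio is at most $1$, which proves part a.

*Part b.* The ratio in (7) is at most its own square root, and hence at most $\{L(\boldsymbol W)/L(\boldsymbol w_0)\}^{1/2}$. Here $L(\boldsymbol w_0)>0$ almost surely under $P_{\theta_0}$. For fixed $\boldsymbol w$ with partial sums $\xi_k$,
$$E_0\Big[\Big\{\frac{L(\boldsymbol w)}{L(\boldsymbol w_0)}\Big\}^{1/2}\Big]=\Big[\sum_{k=1}^K\eta_{0k}\Big\{\sqrt{\xi_k\xi_{0k}}+\sqrt{(1-\xi_k)(1-\xi_{0k})}\Big\}\Big]^n.$$
By the Cauchy–Schwarz inequality, the term in braces on the right is at most
$$\sqrt{(\xi_k+1-\xi_{0k})(\xi_{0k}+1-\xi_k)}\le1-(\xi_k-\xi_{0k})^2/2.$$
If $\|\boldsymbol w-\boldsymbol w_0\|>\delta$, then $|\xi_k-\xi_{0k}|>\delta/2$ for some $k$, so the expectation is at most $e^{-n\eta\delta^2/8}$. Take $B=\{\|\boldsymbol W-\boldsymbol w_0\|>\delta\}$ in (7), apply $E_0$, and exchange the two expectations. ∎

### A.4 Proof of Theorem 2

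In both parts $c\to0$, so we may assume $c<1$.

*Part a.* By Propositions 2a and 1a, the complementary event has posterior probability at most
$$C(n+1)^KC_{1/2}\{c^{(1/\kappa-1)/2}+c^{(1-\upsilon)/2}\}\to0 .$$

*Part b.* Let $A_n$ be the complement of the interval in (5), and let $\rho=\min(1/\kappa-1,1-\upsilon)/\upsilon>0$. By Proposition 1a, $\Pr(\alpha_j\in A_n)=O(n^{-\gamma\rho})$ for every $\gamma\in(0,1)$.

Under (4), $\epsilon=\min_lw_{0l}/2$ is positive, and $\|\boldsymbol w-\boldsymbol w_0\|\le\epsilon$ implies $w_l\ge\epsilon$ for all $l$. Bound the numerator of (2) by Proposition 1c and the denominator by Proposition 1b. For every dataset,
$$\Pr(\alpha_j\in A_n,\ \|\boldsymbol W-\boldsymbol w_0\|\le\epsilon\mid Y,X)\le\frac{\Pr(\alpha_j\in A_n)\,\epsilon^{-(K+1)}\int_\Delta L}{b\int_\Delta L}=\frac{\Pr(\alpha_j\in A_n)}{b\,\epsilon^{K+1}}\to0. \tag{8}$$
By Proposition 2b, $\Pr(\|\boldsymbol W-\boldsymbol w_0\|>\epsilon\mid Y,X)\to0$ in $P_{\theta_0}$ probability. Together these prove (5).

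For the last assertion, $\rho>K$, so we can choose $\gamma<1$ with $\gamma\rho>K$. Proposition 2a then gives $\Pr(\alpha_j\in A_n\mid Y,X)=O(n^{K-\gamma\rho})\to0$, uniformly over datasets. ∎

### A.5 Proof of Proposition 3

Let $\delta_n=n^{-1/2}\log n$. By Propositions 1b and 2b, the posterior probability of $\|\boldsymbol W-\boldsymbol w_0\|\le\delta_n$ tends to $1$ in $P_{\theta_0}$ probability. On this event, for large $n$,
$$\alpha_j/\alpha_l=W_j/W_l\le2\delta_n/w_{0l}.$$
If both weights lie in the stated interval, then $\alpha_j/\alpha_l>n^{1-1/(\kappa\upsilon)}$. Since $1-1/(\kappa\upsilon)>-1/2$, the two events are disjoint for large $n$. ∎
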